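# Worst-Case Reconstruction Times of Trackable Weak Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long it can take to identify the hidden states of a strongly-connected trackable weak model driven by a Markov chain. Let the model have $n$ nodes, at most $K$ of any one color. We show that the branch taken at a given step is identified after at most $K-1$ further steps on average, whatever the transition probabilities. The steady-state lag of an observer who must identify every node behaves very differently. When all edges have probability at least $p$, its worst-case mean is $p^{-\Theta(nK)}$. In particular, the mean lag can be $2^{\Omega(n^2)}$ with two colors and fair coin tosses, although all mean recurrence times are then $2^{O(n)}$. For the maximum-entropy walk the worst case drops to $n^{\Theta(n)}$, and for fair coin tosses on a graph whose out-degrees all equal two it drops to $2^{\Theta(n)}$. These results give the worst-case average buffer length of on-line Viterbi decoding for such models, up to a constant factor in the exponent.

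## 1 Introduction

Suppose an observer knows a colored directed graph and the node at which an agent started, but afterwards sees only the colors of the nodes visited. Such a graph is a *weak model*. It is *trackable* if the number of node sequences, or hypotheses, that can explain the observations grows at most polynomially with time [1].

Chilenski, Cybenko, Dekine, Kumar, and Raz [2] studied trackable models that are strongly connected. They showed that the number of hypotheses is bounded, and argued that every choice between same-colored out-neighbors is eventually identified. They estimated the waiting time by the mean recurrence time of the branching node, and supported the estimate with a simulation.

This paper asks how long the wait can be as a function of the size of the model. We distinguish two quantities. The *delay* is the time needed to identify one branch when the preceding node is given. The *lag* is the number of recent nodes that the observer has not yet identified.

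The mean delay is always less than the largest number $K$ of same-colored nodes. It follows that the recurrence-time estimate of [2] becomes a valid upper bound when multiplied by $K-1$, and this factor cannot be reduced. The mean lag, however, is not bounded by any polynomial in $n$ and the recurrence times. Table 1 gives its worst case in four settings.

**Table 1.** Largest mean lag of a strongly-connected trackable model with at most $n$ nodes.

| Transition probabilities | Mean lag |
|---|---|
| At least $p$ on every edge, with at most $K$ nodes per color | $p^{-\Theta(nK)}$ |
| Uniform, all out-degrees at most two | $2^{\Theta(n^2)}$ |
| Maximum-entropy walk, any graph | $2^{\Theta(n\log n)}$ |
| Uniform, all out-degrees exactly two | $2^{\Theta(n)}$ |

Related waiting times have been studied elsewhere. Šrámek, Brejová, and Vinař [3] analyzed the memory of on-line Viterbi decoding for symmetric two-state hidden Markov models, and asked which larger models need much memory. Travers and Crutchfield [4] showed that an observer synchronizes exponentially fast to a unifilar source that has a synchronizing word, and expressed the rate as a spectral radius. Gusev [5] gave automata that need exponentially many random letters to synchronize. These works do not give matching worst-case bounds in the number of states.

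Our upper bounds borrow two tools from the study of short synchronizing words: weighting sets of states by a Perron eigenvector, and bounding word lengths by dimension counting. See Friedman [6] and Kari [7] for deterministic automata, and Kiefer and Ryzhikov [8] for unambiguous ones. Our main lower bound is built on the time reversal of a slowly synchronizing automaton of Ananichev, Gusev, and Volkov [9].

Section 2 fixes notation, and Section 3 bounds the mean delay. Section 4 gives the general upper bound on the lag, and Section 5 constructs models that match it. Section 6 treats maximum-entropy walks. Section 7 is a summary.

## 2 Background: Rivals, Delay, and Lag

A weak model is a finite directed graph $(V,E)$ with a color $\ell(v)$ at each node. We write $n=|V|$ and let $K$ be the largest number of nodes of one color. Paths may repeat nodes. For $S\subseteq V$ and a color sequence $w$, let $S\cdot w$ be the set of endpoints of paths that start in $S$ and whose subsequent nodes have colors $w$.

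A strongly-connected model is trackable exactly when it has the *unique path property*: two paths with the same first node, last node, and colors are equal [1], [2]. Indeed, this property allows at most $n^2$ hypotheses, while a violation can be closed into two cycles which generate exponentially many. All models below are strongly connected and trackable.

We will repeatedly use the following consequence. If $y\ne y'$ both belong to some set $v\cdot w$, then

$$
(y\cdot w')\cap(y'\cdot w')=\emptyset\quad\text{for every } w'. \tag{1}
$$

Thus disjoint subsets of $v\cdot w$ remain disjoint as further colors are read, and their indicator vectors evolve by linear maps.

Assign transition probabilities $P_{xy}$ which are positive exactly on the edges. Let $(X_t)_{t\in\mathbb Z}$ be the stationary chain, and let $Y_t=\ell(X_t)$. The mean recurrence time of $v$ is $t_v^*=1/\Pr(X_0=v)$.

A *rival born at time $s$ and alive at time $t\ge s$* is a path $(z_{s-1},\dots,z_t)$ with the observed colors such that $z_{s-1}=X_{s-1}$ and $z_s\neq X_s$. Let $R_{s,t}$ be the set of endpoints of these rivals. The *delay* and the *lag* are

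$$
D_s=\#\{t\ge s:R_{s,t}\ne\emptyset\},\qquad
\Lambda_t=\sup\{t-s+1: s\le t,\ R_{s,t}\ne\emptyset\},
$$

where $\sup\emptyset=0$. Their distributions do not depend on time, so we often drop the subscripts.

An observer who knows $X_{s-1}$ first identifies $X_s$ at time $s+D_s$. For an observer who knows $X_{t_0}$, each wrong hypothesis leaves the true path after $t_0$ and never rejoins it. The nodes unidentified at time $t$ are therefore those visited since the oldest surviving departure. As $t_0\to-\infty$, their number increases to $\Lambda_t$.

From a known start there is at most one hypothesis per endpoint, so the Viterbi algorithm retains all of them. Hence $\Lambda$ is also the steady-state distance back to the point where its surviving paths coalesce, which is the buffer length studied in [3].

## 3 Mean Time to Resolve a Branch

Rivals born at different times must occupy different nodes. The unresolved branches therefore form a queue with a finite waiting room, and the counting argument behind Little's law [10] applies.

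**Theorem 1.** *At most $K-1$ of the sets $R_{s,t}$, $s\le t$, are nonempty at any time $t$. Moreover,*

$$
\mathbb E D=\sum_{v\in V}\frac{\mathbb E[D_1\mid X_0=v]}{t_v^*}\le K-1 .
$$

*In particular, every branch is resolved almost surely, and $\mathbb E[D_1\mid X_0=v]\le (K-1)t_v^*$.*

*Proof.* Suppose rivals born at times $s<s'$ have the same endpoint at time $t$. Extend the second one backward along the true path to time $s-1$. The two paths have the same ends and colors, but differ at time $s$. This contradicts the unique path property. For the same reason, $X_t\notin R_{s,t}$. The sets $R_{s,t}$ are thus disjoint subsets of the at most $K-1$ other nodes with the color of $X_t$.

Since $R_{-j,0}\ne\emptyset$ exactly when $D_{-j}>j$, stationarity gives

$$
\mathbb E D=\sum_{j\ge0}\Pr(D_{-j}>j)=\mathbb E\,\#\{j\ge0:R_{-j,0}\ne\emptyset\}\le K-1 .
$$

Conditioning on $X_0$ gives the remaining statements. ∎

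To see that the bound is sharp, take a cycle $v\to u_1\to\dots\to u_{K-1}\to r\to v$ and add a loop at $v$. Color $r$ red and the other nodes blue. Whichever branch is taken at $v$, it is first revealed by the color seen $K-1$ steps later. As $P_{vv}\to1$ we have $t_v^*\to1$, so neither inequality can be improved.

For $K\geq3$ this example also calls for two corrections to [2]. A branch need not be resolved by the second transition out of its node. Furthermore, $K-1$ blue observations after a known start at $v$ leave $K$ hypotheses, whereas the known-start bound in Theorem 5 of [2] gives two. We use neither statement.

The lag is governed by the second moment of the delay.

**Corollary 2.** *We have*

$$
\mathbb E\Lambda\le\tfrac12\,\mathbb E[D(D+1)]\le(K-1)\,\mathbb E\Lambda .
$$

*If $\mathbb E(D-j)^+\le W\Pr(D>j)$ for all integers $j\ge0$, then $\mathbb E\Lambda\le(K-1)W$.*

*Proof.* The sum $\sum_{j\ge1}j\,\mathbf 1[D_{1-j}\ge j]$ has at most $K-1$ nonzero terms, and its largest term is $\Lambda_0$. Its mean is $\frac12\mathbb E[D(D+1)]$. For the last statement, use $\frac12D(D+1)=\sum_{j\ge0}(D-j)^+$ and Theorem 1. ∎

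To bound the lag, it is therefore enough to bound the mean remaining wait at a branch that is still unresolved.

## 4 Maximum Size of the Lag

The endpoints of the rivals can form exponentially many sets, but by (1) these sets evolve linearly. Part (a) of the following lemma is the usual dimension argument, and part (b) makes it quantitative.

**Lemma 3.** *Consider the orbit of a vector under compositions of some linear maps of a real space $U$ of dimension at most $M$. Call an orbit vector* short *if it is obtained by applying fewer than $M$ maps.*

*(a) The short vectors span the same subspace as the orbit.*

*(b) Suppose $U$ is a direct sum of coordinate spaces of dimension at most $r$, and every orbit vector is a 0/1 vector lying in one summand. If a linear functional $\psi$ satisfies $|\psi|\le\gamma$ on the short vectors, then $|\psi|\le r^{1+r/2}\gamma$ on the orbit.*

*Proof.* Assume the initial vector is nonzero. The span of the vectors obtained by at most $j$ maps grows strictly with $j$ until it is invariant. It has dimension one at $j=0$, which proves (a).

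By (a), each nonzero orbit vector is a combination of $k\le r$ linearly independent short vectors from its own summand. Choose $k$ coordinates on which these remain independent. By Cramer's rule, each coefficient is a ratio of determinants of $k\times k$ 0/1 matrices. The denominator is a nonzero integer, and Hadamard's inequality bounds the numerator by $k^{k/2}$. This proves (b). ∎

**Theorem 4.** *If every edge has probability at least $p$, then*

$$
\mathbb E\Lambda\le nK^{4+K/2}\,p^{-nK}.
$$

*Proof.* Call $(x,R)$ a *configuration* if $x\notin R$ and $R\cup\{x\}\subseteq v\cdot w$ for some $v$ and $w$. Start the chain at $x$ and put $R_t=R\cdot Y_1\cdots Y_t$. By (1), every $(X_t,R_t)$ is a configuration. Define

$$
F(x,R)=\mathbb E_x\sum_{t\ge0}|R_t|=\sum_{y\in R}F(x,\{y\}).
$$

This is finite. Indeed, with positive probability the stationary chain follows the path from $v$ to $x$ with colors $w$, arriving at time zero. On that event, each element of $R$ is the endpoint of a rival born at one of the last $|w|$ times. The corresponding delays have finite means by Theorem 1.

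Choose a configuration $(x,R)$ at which $F$ attains its maximum $F^*$. The Markov property gives

$$
\mathbb E_x\big[F^*-F(X_t,R_t)\big]=\mathbb E_x\sum_{i<t}|R_i|\le tK .
$$

The variable on the left is nonnegative, and each path of $t$ steps has probability at least $p^t$. So along *every* such path from $x$,

$$
0\le F^*-F(X_t,R_t)\le tKp^{-t}. \tag{2}
$$

Let $U$ have one summand for each node $x'$, with coordinates indexed by the nodes of color $\ell(x')$. Its dimension is at most $nK$. Represent $(x',R')$ by the indicator of $R'\cup\{x'\}$ in summand $x'$.

To an edge $x'\to x''$ associate the following linear map from summand $x'$ to summand $x''$, extended by zero on the other summands. It sends the basis vector $x'$ to the basis vector $x''$, and each other basis vector $y$ to the indicator of $y\cdot\ell(x'')$. The nonzero vectors in the orbit of $(x,R)$ then represent exactly the configurations reachable from it.

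The quantity $F^*-F(x',R')$ is a linear functional of the representing vector. On summand $x'$, it has coefficient $F^*$ at $x'$, coefficient $-F(x',\{y\})$ at each $y$ for which $(x',\{y\})$ is a configuration, and coefficient zero elsewhere. By (2), its absolute value on short vectors is at most $nK^2p^{-nK}$. Since $F^*$ is finite, some reachable configuration has $R'=\emptyset$, and there its value is $F^*$. Lemma 3 gives

$$
F^*\le nK^{3+K/2}p^{-nK}.
$$

Finally, given the true path up to time $j+1$, the mean of $(D_1-j)^+$ is at most $F(X_{j+1},R_{1,j+1})$. This is at most $F^*$, and is zero unless $D_1>j$. Corollary 2 applies with $W=F^*$. ∎

## 5 Models with Slow Reconstruction

Some node has stationary probability at least $1/n$, and it reaches every other node in fewer than $n$ steps. Hence $t_v^*\le np^{-n}$ for all $v$. To match Theorem 4, a rival must therefore survive while the agent explores the whole graph many times. We arrange this on a ring, with probabilities that continually undo the observer's progress.

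Fix $0<p\le\frac12$ and integers $m\ge J\ge4$, and put $N=2J+2$. The *ring model* has stations $i\in\mathbb Z_N$. Station $i$ has one red node $A_i$, and all its other nodes are blue. Node names other than $A_i$ are local to their station.

1. **Stations $2,\dots,N-1$.** Put $r=3$ for $2\le i\le J+1$ and $r=1$ for $J+2\le i\le N-1$. The station consists of a chain $A_i=u_0\to\dots\to u_{r-1}$ and a cycle of length $r$ through a node $C$. Each $u_j$ has an edge to $C$, and $C$ has an edge to $A_{i+1}$.
2. **Station 1.** This is a chain $A_1\to c_1\to\dots\to c_{6m}$, with an edge from each $c_j$ to $A_2$.
3. **Station 0.** There are edges $A_0\to u_1$, $A_0\to c_1$, and $u_1\to c_1$, followed by a chain $c_1\to\dots\to c_{6m}$. Each $c_j$ with odd $j$ has an edge to $A_1$. The node $c_{6m}$ has edges to two nodes $C'$ and $C''$, each lying on its own cycle of length two. Finally, there are edges $C'\to A_1$ and $C''\to A_2$.

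Call a blue node an *exit* if it has an edge to a red node. An exit which also has a blue out-neighbor moves to that neighbor with probability $p$. All other two-way choices are fair. The model is strongly connected and has $8J+12m+7$ nodes. Its out-degrees are at most two, and its edge probabilities are at least $p$.

A *block* is a path from one red node to the next. It is *long* if it has more than $6m$ blue nodes, and *short* otherwise. Put $r=2$ for station 0 and $r=1$ for station 1. The number of blue nodes in a block is $j+1+rl$, where $0\le j<r$ records the entry used and $l$ counts the exits declined. Consequently, for each positive number of blue nodes, there is exactly one block for each move in Table 2 and there are no others.

**Table 2.** Blocks of the ring model, with $\varepsilon=p^m$.

| Starting station $i$ | Short block ends at | Long block ends at | Probability of a long block |
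|---|---|---|---|
| $0$ | $1$ | $1$ or $2$, equally likely | $\varepsilon^3$ |
| $1$ | $2$ | none | $0$ |
| $2,\dots,J+1$ | $i+1$ | $i+1$ | $\varepsilon^2$ |
| $J+2,\dots,N-1$ | $i+1$ | $i+1$ | $\varepsilon^6$ |

A block is determined by its length and its last node. Working backward, a path between red nodes is determined by its colors and its last node. Any two paths with common ends can be extended by a common prefix and suffix so that their ends are red. The ring model is therefore trackable. Read backward, the short and long blocks act on the stations as the two letters of the Wielandt automaton of [9].

**Theorem 5.** *In the ring model, $\Pr(\Lambda>\frac14p^{-mJ})\ge\frac12$. Hence $\mathbb E\Lambda\ge\frac18p^{-mJ}$.*

*Proof.* Let $T$ be the first time $t\ge0$ with $X_t=A_0$. A *lap* runs from one visit to $A_0$ to the next. It visits each of the stations $2,\dots,N-1$ once, and the block types there and the outcome at station 0 are independent.

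At each time $t\ge T$ at which red is observed, let $x$ be the true station and let $S$ be the set of stations in $X_T\cdot Y_{T+1}\cdots Y_t$. We show that $S$ takes a long time to fill the ring, and that an old rival survives until it does.

*Evolution of $S$.* A short block rotates $S$ by one. A long block deletes station 1, inserts station 1 if $0\in S$, and then rotates. Until it fills the ring, $S$ is therefore an arc $\{x-a,\dots,x+b\}$, with $a=b=0$ initially. The pair $(a,b)$ can change only during a long block, and only as follows.

| Long block | New value of $(a,b)$ |
|---|---|
| From station 0 to station 2 | $(a+1,\ \max(b-1,0))$ |
| From station 0 to station 1 | $(a,\ \max(b,1))$ |
| From station $a+1$, with $a\ge1$ | $(a-1,\ b)$ |
| From station $N-b$, with $b\ge1$ | $(a,\ b+1)$ |

Once $S=\mathbb Z_N$, it remains so.

*Survival of an old rival.* The same rules apply from any visit to $A_0$. They show that the ring is filled by $N-1$ consecutive laps in each of which the only long block goes from station 0 to station 2. Almost surely, such a run was completed before time zero. Let $T_0$ be its starting time. Then at every red time $t\ge T$, every red node is reachable from $X_{T_0}$ with the observed colors.

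Suppose a station $i$ is missing from $S$ at time $t$. The path from $X_{T_0}$ to $A_i$ cannot be at $X_T$ at time $T$. It thus contains a rival born no later than $T$ and alive at $t$, so

$$
\Lambda_{t'}\ge t'-T+1\qquad(T\le t'\le t). \tag{3}
$$

*Drift of the arc.* Consider a lap that begins with $a,b<J$. After the block at station 0 we have $a\le J$ and $b<J$. The third rule can then apply only at a station in $\{2,\dots,J+1\}$, and the fourth only at a station in $\{J+2,\dots,N-1\}$. Each applies at most once, because afterwards the station that would trigger it has been passed. Thus $a,b\le J$ throughout the lap, and $|S|\le 2J+1<N$.

Note that $\varepsilon\le\frac1{16}$. The net changes over the lap satisfy the following.

- If $a\ge1$, it changes by at most one. It rises with probability at most $\varepsilon^3/2$, and falls with probability at least $(1-\varepsilon^3/2)\varepsilon^2\ge\varepsilon^2/2$.
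- If $b\ge1$, it changes by at most one. It rises with probability at most $\varepsilon^6$, and falls with probability at least $(\varepsilon^3/2)(1-\varepsilon^6)\ge\varepsilon^3/4$.
- A coordinate equal to zero becomes positive with probability at most $\varepsilon^3/2$, and is then at most two.

In the first two cases, the probability of a rise is at most $\varepsilon$ times that of a fall. The corresponding term of $\Psi=\varepsilon^{-a}+\varepsilon^{-b}$ therefore does not increase in conditional expectation. In the third case it increases by at most $\varepsilon/2$.

So $\Psi$ starts at 2 and gains at most 1 per lap in expectation. Stop it at the end of the first lap at which $\max(a,b)=J$. By Markov's inequality, the probability that it is stopped within $L$ laps is at most $(L+2)\varepsilon^J$.

*Passage to a fixed time.* From any node, an exit is reached in at most three steps. Each exit is taken with probability at least $\frac12$, and successive exits in a block are at most three steps apart. The mean time to the next red node is thus at most seven, so $\mathbb ET\le7N$.

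Take $L=\lfloor\varepsilon^{-J}/4\rfloor$. Since $\varepsilon^{-J}\ge16^J$ and $J\ge4$,

$$
(L+2)\varepsilon^J+7N/L<\tfrac12 .
$$

With probability at least $\frac12$, therefore, $T\le L$ and $S$ has not filled the ring after $L$ laps. These laps end no earlier than time $2L$. By (3), $\Lambda_{2L}\ge L+1>\frac14p^{-mJ}$ on this event. ∎

For example, take $p=\frac12$ and $m=J$. The model has two colors and $n=20J+7$ nodes, every choice is a fair coin toss, and

$$
\mathbb ED<n,\qquad \mathbb E\Lambda\ge2^{(n-7)^2/400-3}.
$$

With more colors, the construction matches Theorem 4 for all large $K$.

**Corollary 6.** *Let $0<p\le\frac12$ and $202\le K\le n$. Among models with at most $n$ nodes, at most $K$ nodes per color, and edge probabilities at least $p$, the largest mean lag is $p^{-\Theta(nK)}$. The implied constants are absolute.*

*Proof.* The upper bound follows from Theorem 4, since $nK^{4+K/2}=2^{O(nK)}$.

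For the lower bound, we may assume $n\ge2K$ and $K\ge101$, replacing $K$ by $\lfloor n/2\rfloor$ if necessary. Take the ring model with

$$
J=\lfloor(K-5)/24\rfloor,\qquad \nu=\lfloor n/K\rfloor-1,\qquad m=\nu J .
$$

Split each blue node according to the number of steps since the last red node, modulo $\nu$. Keep only the copies that can occur, and use this residue as the color. The residue is determined by the earlier colors, so paths between red nodes correspond bijectively in the two models. Trackability and the distribution of the lag are unchanged.

Each residue colors at most $6J$ nodes in stations $2,\dots,N-1$ and $6J$ nodes in station 1. It colors at most $12J+5$ nodes in station 0, where $c_j$ occurs only $j$ or $j+1$ steps after $A_0$. There are $2J+2$ red nodes. Hence each of the $\nu+1$ colors has at most $K$ nodes, and there are at most $n$ nodes in total. Theorem 5 applies with $mJ=\nu J^2=\Omega(nK)$. ∎

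## 6 Maximum-Entropy Walks

A weak model comes without probabilities, but its graph determines a canonical choice. Let $\lambda$ be the spectral radius of the adjacency matrix, and let $h$ be a positive right eigenvector. The *maximum-entropy walk* [11] has

$$
P_{xy}=\frac{h_y}{\lambda h_x},\qquad (x,y)\in E .
$$

If every out-degree equals $d$, then $\lambda=d$, $h$ is constant, and this is the uniform walk.

Under this walk, a path of $t$ steps from $x$ to $y$ has probability $\lambda^{-t}h_y/h_x$. The observer's posterior thus depends only on the set of possible endpoints. This lets us apply Lemma 3 in dimension $2n$ instead of $nK$.

**Theorem 7.** *For the maximum-entropy walk,*

$$
\mathbb E\Lambda\le n(2K)^{2K+5}\lambda^{4n}=n^{O(n)}.
$$

*If every out-degree equals $d$, then $\mathbb E\Lambda\le nK^5d^{\,n}$.*

*Proof.* Normalize $\min_x h_x=1$. Since $h_y\le\lambda h_x$ on every edge, we have $\max_x h_x\le\lambda^n$. Also $1\le\lambda\le n$. Write $h(S)=\sum_{x\in S}h_x$.

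For $t\ge1$, let $\mathcal F_t$ be generated by $X_0,Y_1,\dots,Y_t$, and put $H_t=X_0\cdot Y_1\cdots Y_t$. Partition $H_t$ into sets $S_t(u)$ according to the node $u$ that the corresponding hypothesis visits at time one. Then

$$
z_t(u):=\Pr(X_1=u\mid\mathcal F_t)=\frac{h(S_t(u))}{h(H_t)}
$$

is a martingale, and $Z_t=\sum_uz_t(u)^2$ is a submartingale with values in $[0,1]$. The branch is unresolved at time $t$, meaning $D_1\ge t$, exactly when at least two of the sets $S_t(u)$ are nonempty. This event belongs to $\mathcal F_t$.

Condition on $\mathcal F_t$ and suppose the branch is unresolved. Choose $u$ with $0<z:=z_t(u)\le\frac12$. Put $H=H_t$, $S=S_t(u)$, and $R=H\setminus S$, and define

$$
\psi(w)=(1-z)\,h(S\cdot w)-z\,h(R\cdot w).
$$

For $x\in S$, the pair $(x,R)$ is a configuration in the sense of Theorem 4. Since $F(x,R)$ is finite, some $w$ has $x\cdot w\ne\emptyset$ and $R\cdot w=\emptyset$. For this $w$ we have $\psi(w)\ge\frac12$.

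By (1), the pair of indicator vectors of $S\cdot w$ and $R\cdot w$ evolves linearly in $\mathbb R^{2n}$. Decompose this space by color into summands of dimension at most $2K$. Lemma 3(b) yields a sequence $w$ with

$$
|w|<2n,\qquad|\psi(w)|\ge\tfrac12(2K)^{-K-1}.
$$

In particular, $H\cdot w\neq\emptyset$. The next colors are $w$ with probability $\lambda^{-|w|}h(H\cdot w)/h(H)$, and in that case $z_t(u)$ changes by $\psi(w)/h(H\cdot w)$. Martingale increments are orthogonal, so with $L=2n$ we obtain

$$
\mathbb E[Z_{t+L}-Z_t\mid\mathcal F_t]\ \ge\ \frac{\lambda^{-|w|}\psi(w)^2}{h(H)\,h(H\cdot w)}\ \ge\ \delta:=\lambda^{-4n}(2K)^{-2K-4}. \tag{4}
$$

Since $0\le Z\le1$, the conditional mean number of times among $t,t+L,t+2L,\dots$ at which the branch is unresolved is at most $1/\delta$. The mean remaining wait is therefore at most $L/\delta$. Corollary 2 with $W=L/\delta$ gives the first bound.

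If all out-degrees equal $d$, then $h\equiv1$ and $|H|\psi(w)$ is an integer. Apply Lemma 3(a) to the orbit of the single vector $(1-z)\mathbf 1_S-z\mathbf 1_R$ in $\mathbb R^n$. Some $w$ with $|w|<n$ has $\psi(w)\ne0$, and hence $|\psi(w)|\ge1/K$. So (4) holds with $L=n$ and $\delta=d^{-n}K^{-4}$, which gives the second bound. ∎

The exponents $n\log n$ for general graphs and $n$ for out-degree two are of the right order.

**Theorem 8.** *(a) For every $k\ge2$, there is a model with $4k-1$ nodes whose maximum-entropy walk satisfies $\Pr(\Lambda\ge\lfloor k^{k-1}/6\rfloor)\ge\frac12$.*

*(b) For every even $m\ge2$, there is a two-colored model with $12m$ nodes and all in- and out-degrees equal to two whose uniform walk satisfies $\Pr(\Lambda\ge m2^{m-2})\ge\frac12$.*

*Proof.* (a) The model has two sides $\sigma\in\{0,1\}$. Each side has $k$ *hubs*, colored $1,\dots,k$, and a chain $b_{1,\sigma}\to\dots\to b_{k-1,\sigma}$ of color 0. Every hub has an edge to the first chain node on its side. Every node on either side has an edge to every hub on the other side. One further node $e$, of color 0, has an edge from $b_{k-1,0}$ and edges to all $2k$ hubs.

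The model is strongly connected. Successive hubs on a path lie on opposite sides if fewer than $k$ zeros separate them. If $k$ zeros separate them, the first lies on side 0. A path between hubs is thus determined by its colors and last node, and trackability follows as for the ring model.

Each hub has $k$ hubs as out-neighbors, and no out-degree exceeds $2k$, so $k\le\lambda\le2k$. Let $\eta_\sigma$ be the sum of $h$ over the hubs on side $\sigma$. The eigenvector equations give

$$
\eta_1\ge\frac{k\eta_0}{\lambda}\ge\frac{\eta_0}2,\qquad
h_e=\frac{\eta_0+\eta_1}{\lambda}\le\frac{3\eta_1}{\lambda}\le3h_{b_{1,0}} .
$$

The node $e$ is reached only along the chain from $b_{1,0}$, so $\Pr(X_0=e)\le3k^{1-k}$.

Suppose the last visit to $e$ up to time zero was at time $-j$. Exchanging the sides in $X_{1-j},\dots,X_0$ shows that $\Lambda_0\ge j$. A union bound gives $\Pr(j<L)\le3Lk^{1-k}$, which proves (a).

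(b) Define maps $f_0,f_1$ on the states $(i,\beta,\sigma)\in\mathbb Z_m\times\{0,1,2\}\times\{0,1\}$. Both increase $i$ by one. The map $f_0$ replaces $\beta$ by $\max(\beta-1,0)$, and $f_1$ replaces it by $\min(\beta+1,2)$. If the new $i$ is zero, both maps then apply a *twist*: flip $\sigma$ if $\beta=1$, and then add the new $\sigma$ to $\beta$ modulo three. The twist is a permutation, so each state equals $f_c(q)$ for exactly two pairs $(q,c)$.

Any two states with the same $i$ can be merged. First bring them to $i=0$ and apply $0^m$. This merges them if their values of $\sigma$ agree. Otherwise it leaves $(\beta,\sigma)=(0,0)$ and $(1,1)$. The sequence $(10)^{m/2}$ then makes the values of $\sigma$ agree, and $0^m$ completes the merge. The transition graph is therefore weakly connected. Since its in- and out-degrees are equal, it is strongly connected.

The model is its reversed line graph. The nodes are the pairs $(q,c)$, with color $c$, and $(q,c)\to(q',c')$ is an edge when $f_{c'}(q')=q$. This graph is strongly connected and has out-degree two. Every node has exactly one in-neighbor of each color, so the model is trackable.

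The stationary distribution is uniform. Writing $X_t=(q_t,Y_t)$, the colors $Y_0,Y_{-1},\dots$ are therefore independent fair bits, independent of $q_0$, and $q_{t-1}=f_{Y_t}(q_t)$. Flip $\sigma$ in $q_0$ and run the same recursion backward to get a second path with these colors. The two paths merge almost surely, because they can be merged from each of the finitely many pairs of states they may occupy. Read forward, the second path is a rival alive at time zero.

Divide the backward recursion into rounds, each ending with a twist. Opposite values of $\sigma$ remain opposite under a twist whenever the values of $\beta$ agree. They agree in the first, possibly partial, round. They also agree at the end of any later round containing two equal consecutive colors. A full round lacks such a pair with probability $2^{1-m}$. With probability at least $\frac12$, the paths thus stay apart for $2^{m-2}$ full rounds. ∎

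The model in (b) shows that tolerating errors need not help. All its mean recurrence times equal $n$. Yet the two paths in the proof are equally likely given the colors. In the limit of a remote known start, every decoder, including the Viterbi algorithm, therefore errs with probability at least $\frac14$ at every lag up to $m2^{m-2}$.

## 7 Summary

In a strongly-connected trackable model, the branch at a node $v$ is resolved in mean time at most $(K-1)t_v^*$, and the factor $K-1$ is optimal. The lag of complete reconstruction depends on the second moment of the delay, so it can be dominated by rare branches that remain open for a very long time. Its worst-case mean is $p^{-\Theta(nK)}$ for general transition probabilities and $n^{\Theta(n)}$ for the maximum-entropy walk. With fair coin tosses, merely allowing nodes of out-degree one raises the worst case from $2^{\Theta(n)}$ to $2^{\Theta(n^2)}$. A bounded hypothesis set therefore does not by itself guarantee a usable reconstruction time.

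The quadratic exponent concerns identification with certainty, which is what a weak model alone permits. We leave open whether a decoder that knows the transition probabilities and accepts a fixed error probability can also require lag $2^{\Omega(n^2)}$ when $p$ is fixed.
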